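\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,times}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sel}{{\rm Select}}
\newcommand{\tr}{\mathop{\rm tr}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Hierarchical Kernel Selection at Any Depth, \\ in Polynomial Time in the Number of Relevant Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical kernel learning selects among exponentially many kernels by searching a directed acyclic graph. Its cost is polynomial in the number of kernels that the search visits, but correlated features can make this number far larger than the number $s$ of relevant kernels. We show that if the relevant coefficients are subject to a small Gaussian perturbation, and the joint covariance matrix has smallest eigenvalue at least a constant $\kappa$, then the relevant kernels can be recovered exactly in time polynomial in $s$. This holds on every graph and at every depth. The time is nearly linear, and the number of observations polylogarithmic, in the out-degree of the graph. No irrepresentable condition and no bound on the largest eigenvalue is needed. When $\kappa$ is inverse polynomial, the time is quasi-polynomial. Without either the perturbation or the eigenvalue bound, exponential time can be necessary. On directed grids, we obtain polynomial-time nonlinear variable selection with interactions of unbounded order and dependent inputs.
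\end{abstract}

\section{Introduction}

Many feature spaces are too large to be listed, but come with a hierarchy: a monomial extends a monomial of lower degree, and an interaction extends a smaller interaction. Bach~\cite{hkl,hkl2} placed such features, or kernels, on a directed acyclic graph (DAG), penalized them with a hierarchical norm~\cite{cap}, and solved the resulting problem by an active set method. The aim was to perform selection in the whole feature space at polynomial cost. The complexity bound of~\cite{hkl} is polynomial in the number of kernels that enter the active set, and that number is not bounded in terms of the number of relevant kernels. Consistent selection is proved under a condition of irrepresentable type, which limits the correlations between relevant and irrelevant features.

Much is now known for independent inputs. Under the uniform distribution on the hypercube, ``staircase'' polynomials of any degree can be learned in polynomial time~\cite{staircase}; see also~\cite{kst} for smoothed product distributions and~\cite{irkm} for kernel machines and polynomials of fixed degree. With dependent inputs, growing a set of candidate interactions is common practice~\cite{mars,bickel}. The guarantees that we know of concern interactions of low order under further conditions on the design~\cite{hao,shah}, or functions of logarithmically many variables under a smoothed Markov random field~\cite{ck}. This leaves two questions for general correlated features: (1) Can a hierarchy of unbounded depth be searched in time polynomial in the number of \emph{relevant} kernels? (2) Can these kernels be identified exactly without an irrepresentable condition?

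In this paper, we answer both questions positively for generic coefficients. Suppose that the DAG has out-degree at most $\Delta$, that the $s$ relevant vertices are connected to its sources, and that their coefficients have been perturbed once by Gaussian variables of standard deviation $\sigma$. Suppose also that the covariance matrix has smallest eigenvalue at least $\kappa$, a quantitative form of the invertibility assumption of~\cite{hkl}. We then recover the relevant vertices with probability $1-\delta$ in time
$$
\Delta \cdot F(\kappa)\cdot \Big( \frac{s \log (2\Delta)}{\sigma\delta} \Big)^{O(1)},
$$
where the exponent is an absolute constant and $F$ depends only on $\kappa$. The number of observations satisfies the same bound without the first factor. The depth, which may be as large as $s$, does not appear. Perturbed coefficients, a form of smoothed analysis~\cite{st}, have been used before to rule out exact cancellations in linear models~\cite{pcsimple} and in sparse Boolean polynomials~\cite{kocaoglu}.

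The difficulty is that the search is adaptive. A perturbation makes each relevant feature correlated with the response, but exponentially many irrelevant features may be correlated with it too. To discard them, one has to regress on other candidates. These candidates were found using the response, so they depend on the perturbation, and they may be exactly those that cancel its effect on the next relevant feature. We therefore control how much the search learns about coefficients that it has not reached yet. Adding noise to limit the effects of adaptivity is a known idea~\cite{dwork,tian}. Used level by level, it requires the noise to decrease geometrically, at a cost exponential in the depth. Our main idea is to orthogonalize every explored feature but to test only a small random fraction of them. A single noise level then serves at all depths.

We describe the model in Section~\ref{sec:model} and the search in Section~\ref{sec:search}. In Section~\ref{sec:consistency}, we deduce exact recovery and show that neither the perturbation nor the condition on the design can be dropped. In Section~\ref{sec:grid}, we turn to directed grids, where the cost remains polynomial even if the conditioning deteriorates exponentially with the order of the interactions.

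\section{Hierarchical models with generic coefficients}
\label{sec:model}

We observe $n$ pairs $(x_i,y_i)\in\mathcal{X}\times\rb$, and look for the features on which the response depends.

\subsection{Graph-structured features}

Let $V$ be a finite DAG, in which each vertex $v$ carries a feature $\varphi_v:\mathcal{X}\to[-1,1]$. We add a root $o$ with $\varphi_o=0$, whose children are the sources of $V$. Every vertex, including $o$, has at most $\Delta\geqslant 2$ children. The graph is only accessed locally. We count unit cost for obtaining one child of a known vertex, comparing two vertices, evaluating a feature at an observation, an arithmetic operation on real numbers (including square roots), and a Gaussian or Bernoulli draw.

\subsection{Assumptions}

Let $\kappa,\sigma\in(0,1]$ and $s \geqslant 1$ be known. We assume the following about an unknown set $W\subset V$ of relevant vertices.
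\begin{itemize}
\item[(a)] \emph{Non-redundancy.} For all $w\in W$ and all $c\in\rb^{V\setminus\{w\}}$,
$$ \textstyle \E\big(\varphi_w(X)-\sum_{u\neq w}c_u\varphi_u(X)\big)^2+\|c\|^2\geqslant\kappa .$$
\item[(b)] \emph{Generic coefficients.} We have $y_i=y_i^0+\sum_{w\in W}\gamma_w\varphi_w(x_i)$. The pairs $(x_i,y_i^0)$ are i.i.d.\ copies of an arbitrary pair $(X,Y^0)$. The $\gamma_w$ are independent $\mathcal{N}(0,\sigma^2)$ variables, drawn once and independently of these pairs. The scale is such that $\E y_i^2\leqslant 1$, where the expectation includes $\gamma$.
\item[(c)] \emph{Hierarchy.} We have $|W|\leqslant s$, and every $w\in W$ can be reached from $o$ by a directed path in $W\cup\{o\}$.
\end{itemize}
Assumption (a) is a lower bound on the ridge leverage scores~\cite{alaoui} of the relevant features. It holds if the non-centered covariance matrix of all features has smallest eigenvalue at least $\kappa$. It allows arbitrary dependence among irrelevant features, and a largest eigenvalue of order $|V|$. Assumption (b) does not require a well-specified model. Assumption (c) holds if $W$ is equal to its hull in the sense of~\cite{hkl}, i.e., contains all its ancestors, but it only asks for one relevant parent per vertex. For the analysis, we fix a spanning tree of $W\cup\{o\}$ directed away from $o$, which we call the \emph{relevant tree}.

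\textbf{Kernels} \hspace*{.2cm} Suppose that $v$ carries a kernel with feature map $\Phi_v$, where $\|\Phi_v(x)\|\leqslant 1$. We fix any unit vector $e_v$ of its feature space and take $\varphi_v=\langle e_v,\Phi_v\rangle$. Under an isotropic Gaussian perturbation of the relevant coefficient vectors, the components along the $e_w$ are independent of all others, and the others may be absorbed in $Y^0$. Thus one feature per kernel is enough for the search.

\textbf{Staircase functions} \hspace*{.2cm} Let $\mathcal{X}=\{-1,1\}^p$, let $V$ consist of the nonempty subsets of $\{1,\dots,p\}$ with edges that add one element, and let $\varphi_v(x)=\prod_{i\in v}x_i$. Then $\Delta=p$, and (c) is the support condition in the staircase property of~\cite{staircase}. Assumption (a) holds whenever the law of $X$ is a mixture of the uniform distribution, with weight $\kappa$, and an arbitrary unknown distribution. Our results thus cover generic staircases of any degree when, say, $99\%$ of the inputs come from an arbitrary distribution.

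\section{Searching the graph}
\label{sec:search}

Let $\delta\in(0,1/2)$, and let $D\geqslant 24$ be an integer, which will be a depth of recursion. With $C_0$ a large absolute constant, we set
\begin{equation}
\label{eq:param}
\Gamma=\frac{s\log_2(2\Delta)}{\kappa\sigma\delta},\qquad
L=\big\lceil \log_2\Gamma+C_0D^4\kappa^{-10/D}\big\rceil,\qquad U=2^L,\qquad n=U^{130}.
\end{equation}
We have not tried to optimize the exponents. From now on, $y$ and $\varphi_v$ also denote the vectors $n^{-1/2}(y_i)_i$ and $n^{-1/2}(\varphi_v(x_i))_i$ in $\rb^n$, so that $\|\varphi_v\|\leqslant1$.

Let $V'$ be the set of vertices within distance $U^{44}$ of $o$. We call the sample \emph{good} if
$|\langle\varphi_u,\varphi_v\rangle-\E\varphi_u(X)\varphi_v(X)|\leqslant U^{-42}$ for all $u,v\in V'$. For a good sample, assumption (a) gives, for all $w\in W$, $\alpha\in\rb$ and $h\in\rb^{V'\setminus\{w\}}$,
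\begin{equation}
\label{eq:emp}
\textstyle \big\|\alpha\varphi_w-\sum_u h_u\varphi_u\big\|^2+\|h\|^2\geqslant\kappa\alpha^2-U^{-42}(|\alpha|+\|h\|_1)^2 .
\end{equation}
All results of this section are proved in Appendix~\ref{app:search}.

\subsection{Selection in a reduced problem}

Given a set $C$ of vertices, $z\in\rb^n$ and $\lambda\geqslant U^{-8}$, let $\hat c\in\rb^C$ be the minimizer of the elastic net objective~\cite{enet}
\begin{equation}
\label{eq:enet}
\textstyle \frac12\big\|z-\sum_{u\in C}c_u\varphi_u\big\|^2+\frac12\|c\|^2+\lambda\|c\|_1 .
\end{equation}
The deterministic procedure $\Sel(C,z,\lambda)$ minimizes (\ref{eq:enet}) over the ball $\{\|c\|_1\leqslant U/\lambda\}$, up to an error $\lambda^2/8$ in the objective. It returns the vertices whose coefficient has absolute value at least $\lambda/2$. We say that $w\in C$ is \emph{missed} if $|\hat c_w|<\lambda$ and $\|\hat c\|_1\leqslant U/\lambda$.

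\begin{proposition}[Reduced problem]
\label{prop:select}
The procedure $\Sel$ returns at most $2U^{17}$ vertices and runs in time $|C|U^{O(1)}$. Moreover:

(i) If $\|y\|^2\leqslant U$ and $\max_{u\in C}|\langle\varphi_u,z-y\rangle|\leqslant\lambda/2$, every vertex of $C$ which is not missed is returned.

(ii) If the sample is good, $C\subset V'$ and $w\in C\cap W$, then for every $z$, the set of $t\in\rb$ for which $w$ is missed on input $z+t\varphi_w$ has diameter at most $11\lambda/\kappa$.
\end{proposition}

A relevant vertex is thus likely to be selected, provided that its coefficient is still uncertain at a scale larger than $\lambda/\kappa$ once $C$ is known.

\subsection{Looking ahead from a vertex}
\label{sec:look}

To preserve this uncertainty, we build candidate sets from noisy copies of the response, and select within them using less noisy copies. Let $J=4L$. For $j=0,\dots,J$, let
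$$
z_j=y+\tau_j\xi_j,\qquad \tau_j=2^{-j}U^{-4},
$$
where the $\xi_j$ are independent standard Gaussian vectors in $\rb^n$. They are drawn once and shared by all calls. Let $\lambda_0=U^{-2}$, and $\lambda_j=L\tau_j$ for $j\geqslant1$. For each vertex $u$, level $j\leqslant J$ and rank $1\leqslant \ell\leqslant D$, define recursively
\begin{align*}
S_0^j(u)&=\{u\}\cup\Sel({\rm children}(u),z_0,\lambda_0),\\
C_\ell^j(u)&=\textstyle\bigcup_{v\in S_\ell^j(u)}S_{\ell-1}^j(v),\\
S_\ell^j(u)&=\{u\}\cup\textstyle\bigcup_{0\leqslant i<i'\leqslant j}\Sel(C_\ell^i(u),z_{i'},\lambda_{i'}).
\end{align*}
The sets of level $j$ depend on the responses only through $z_0,\dots,z_j$. A search of rank $\ell$ restarts a search of rank $\ell-1$ from each vertex that it holds, and prunes the union. This is the recursion pattern of Savitch's algorithm~\cite{savitch} and of binomial checkpointing~\cite{griewank}. We write $S(u)=S_D^J(u)$ and
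$$m=\lceil L^6/\kappa^4\rceil .$$

\begin{proposition}[Look-ahead]
\label{prop:look}
Each set $S(u)$ has at most $U^{18}$ vertices, all within distance $U^4$ of $u$, and is computed in time $\Delta U^{18D+O(1)}$. With probability at least $1-6\delta/10$, the following all hold: the sample is good; $\|y\|^2\leqslant U$; and $w\in S(u)$ whenever $w$ is at most $m$ steps below $u$ in the relevant tree.
\end{proposition}

\subsection{Kernel search algorithm}

The look-ahead only covers $m$ steps. To go further, we restart it from certain vertices, called \emph{seeds}. It is enough that one in every $m$ consecutive relevant vertices becomes a seed, so we can afford to leave most vertices untested. Let $\theta=\kappa^4/L^4$ and $\tau=U^{-10}$.

\begin{itemize}
\item \textbf{Input}: $n$ observations, local access to $V$, the parameters in Eq.~(\ref{eq:param})
\item \textbf{Algorithm}
\begin{enumerate}
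\item Draw $z_0,\dots,z_J$. Set $E=\{o\}$ and $K=0\in\rb^{n\times n}$, and make $o$ a seed.
\item While $|E|<U^{40}$ and $S(u)\not\subset E$ for some seed $u$:
\begin{itemize}
\item Choose such a seed and $v\in S(u)\setminus E$ by a fixed rule, and compute
$$a_v=\frac{(I+K)^{-1}\varphi_v}{(1+\varphi_v^\top(I+K)^{-1}\varphi_v)^{1/2}} .$$
\item Add $v$ to $E$, and add $\varphi_v\varphi_v^\top$ to $K$.
\item With probability $\theta$, \emph{test} $v$: draw $\zeta_v\sim\mathcal{N}(0,1)$, set $t_v=\langle a_v,y\rangle+\tau\zeta_v$, and make $v$ a seed if $|t_v|\geqslant2L\tau$.
\end{itemize}
\end{enumerate}
\item \textbf{Output}: $E\setminus\{o\}$
\end{itemize}

The matrix $K$ is the sum of the explored kernel matrices. By the Sherman--Morrison formula, $a_va_v^\top=(I+K)^{-1}-(I+K+\varphi_v\varphi_v^\top)^{-1}$. Hence $\langle a_v,y\rangle^2$ is the decrease of the kernel ridge regression objective when $v$ is added. The sum telescopes, so that
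\begin{equation}
\label{eq:bessel}
\textstyle\sum_{v}a_va_v^\top\preccurlyeq I .
\end{equation}
This inequality bounds the number of seeds. It also bounds the information that all possible tests together carry on a coefficient $\gamma_w$, however long the search runs. Only a fraction $\theta$ of this information is collected on average, whereas a test of $w$ itself, when it takes place, has full precision. This is the reason for the next proposition, which is the core of the paper.

\begin{proposition}[No long gaps]
\label{prop:gap}
Let $P$ be a fixed set of $m$ vertices of $W$. Given a good sample, the probability that all vertices of $P$ enter $E$ and none becomes a seed is at most $2e^{-L}$.
\end{proposition}

\begin{theorem}[Search at any depth]
\label{thm:main}
Under assumptions (a), (b) and (c), for every integer $D\geqslant24$, the algorithm uses $U^{130}$ observations and time $\Delta U^{O(D)}$. It returns at most $U^{40}$ vertices, which include $W$ with probability at least $1-\delta$.
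\end{theorem}

The probability is over the perturbation, the sample and the algorithm. With $D=24$, the running time is
$$\Delta\cdot\exp\big(O(\kappa^{-5/12})\big)\cdot\Gamma^{O(1)},$$
with absolute constants, as announced in the introduction. For any fixed $c>0$, a fixed $D\geqslant 10c$ gives polynomial time in the whole range $\kappa\geqslant(\log\Gamma)^{-c}$. For arbitrary $\kappa$, the choice $D=\max\{24,\lceil\log(1/\kappa)\rceil\}$ gives the quasi-polynomial time $\Delta\exp(O(\log^5\Gamma))$.

\section{Consistency conditions}
\label{sec:consistency}

We now consider a well-specified model with finite-dimensional feature spaces, as in the consistency analysis of~\cite{hkl}. Proofs are in Appendix~\ref{app:consistency}.

\begin{proposition}[Sufficient condition]
\label{prop:suff}
Let $\Phi_v:\mathcal{X}\to\rb^{f_v}$ satisfy $\|\Phi_v(x)\|\leqslant1$, with joint non-centered covariance matrix $\Sigma\succcurlyeq\kappa I$. Let $W$ satisfy (c), and let
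$$\textstyle Y=\sum_{w\in W}\langle\beta_w,\Phi_w(X)\rangle+\varepsilon,\qquad \E(\varepsilon|X)=0,\qquad \E Y^2\leqslant1 .$$
The vectors $\beta_w\sim\mathcal{N}(\beta_w^0,\sigma^2I)$ are drawn once, independently of each other and of $(X,\varepsilon)$. Let $\rho\in(0,1]$. Run the search, fit least squares on the returned blocks using $\lceil U^{90}/\rho\rceil$ new observations, and discard the blocks of norm less than $1/U$. With probability at least $1-2\delta$, the remaining blocks are exactly those of $W$, and the excess risk is at most $\rho$. The additional time is $U^{O(1)}/\rho$.
\end{proposition}

A hierarchy alone does not make the search tractable, and neither does a hierarchy with only one of assumptions (a) and (b).

\begin{proposition}[Necessity of both assumptions]
\label{prop:nec}
Let $V\cup\{o\}$ be the complete binary tree of depth $s\geqslant2$, and let $W$ be a uniformly random path from $o$ to a leaf, with $o$ removed. In each of the following cases there are noiseless linear models with support $W$ for which any algorithm that evaluates the features of at most $T$ vertices, and returns at most $T$ vertices, includes $W$ with probability at most $2T/2^s$, whatever the number of observations:

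(i) $\Sigma\succcurlyeq I/6$, and the coefficients are not perturbed, but all lie in $[1/s,2]$;

(ii) assumption (b) holds with $\sigma=s^{-1/2}$, and no condition is put on $\Sigma$.
\end{proposition}

\section{Nonlinear variable selection on directed grids}
\label{sec:grid}

The main application in~\cite{hkl} is the directed grid $\{0,\dots,q\}^p$ on $\mathcal{X}_1\times\dots\times\mathcal{X}_p$. We take $\varphi_v(x)=\prod_{i:v_i\neq0}\psi_{iv_i}(x_i)$, where $|\psi_{ij}|\leqslant1$ and $x_i$ is here the $i$-th coordinate of $x$. The \emph{order} $|v|$ of a vertex is the size of its support. We assume that $W\cup\{0\}$ is equal to its hull, with $0\notin W$ and $|W|\leqslant s$. Orders in $W$ are then at most $\log_2(s+1)$. Let $d\leqslant\log_2(s+1)$ be a known integer bound on them. A variable is \emph{relevant} if it is in the support of a vertex of $W$.

For dependent inputs, the constant in (a) may decay exponentially with the order. We replace (a) by a condition on single variables.
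\begin{itemize}
\item[(a$'$)] For each relevant variable $i$, there is a probability measure $\nu_i$ such that the conditional law of $X_i$ given all other variables is at least $\mu_1\nu_i$, and the centered covariance matrix of $(\psi_{i1},\dots,\psi_{iq})$ under $\nu_i$ is at least $\mu_2I$.
\end{itemize}
Only $\mu=\mu_1\mu_2\in(0,1]$ has to be known. The inputs need not have any mixing property or graphical structure.

Every relevant interaction is the product of two relevant interactions of about half its order, which allows a shorter search. We now set
$$\Gamma'=\frac{s\log_2(2pq)}{\sigma\delta\mu^{d}},\qquad L=\lceil C_0\log_2\Gamma'\rceil,$$
and define $U$, $n$, $J$, $z_j$ and $\lambda_j$ from $L$ as before. Let $S^0=\Sel(\{v:|v|=1\},z_0,\lambda_0)$, and
\begin{align*}
C_t^j&=\{u+v:\ u,v\in S^j\mbox{ have disjoint supports and }|u|+|v|=t\},\\
S^j&=S^0\cup\textstyle\bigcup_{0\leqslant i<i'\leqslant j}\ \bigcup_{t=2}^d\Sel(C_t^i,z_{i'},\lambda_{i'}).
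\end{align*}

\begin{theorem}[Directed grids]
\label{thm:grid}
Under assumptions (a$'$) and (b), the set $S^J$ has size $(\Gamma')^{O(1)}$, is computed from $(\Gamma')^{O(1)}$ observations in time $pq\,(\Gamma')^{O(1)}$, and contains $W$ with probability at least $1-\delta$.

If moreover $\E(Y^0|X)=\sum_{w\in W\cup\{0\}}\beta_w^0\varphi_w(X)$ with $|\beta_w^0|\leqslant1$, then the set of relevant variables can be recovered exactly within the same bounds.
\end{theorem}

Since $\mu^{-d}\leqslant(s+1)^{\log_2(1/\mu)}$, for fixed $\mu$ the time is polynomial in $s$ and nearly linear in $p$, whatever the order of the interactions. The proof is in Appendix~\ref{app:grid}.

\section{Conclusion}

We have shown that, for generic coefficients and a constant lower bound on the covariance matrix, any DAG of kernels can be explored in time polynomial in the number of relevant kernels. Our procedure does not solve the convex problem of~\cite{hkl}, and its exponents are far too large for direct use: the results are statements about complexity. On general DAGs, our dependence on $1/\kappa$ is quasi-polynomial, and we do not know whether it can be made polynomial. Losses other than the square loss also remain open.

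\appendix

\section{Search results}
\label{app:search}

\subsection{Preliminary bounds}

By the choice of $C_0$, we may assume that $L$ exceeds any absolute constant, that $D\leqslant L$, and that $U\geqslant1000\,\Gamma$. In particular, $1/\kappa$, $1/\sigma$, $s+1$ and $\log_2(2\Delta)$ are at most $U$. We call an event \emph{negligible} if its probability is at most $\delta/10$.

Let $R=\lceil Dm^{1/D}\rceil$. We claim that
\begin{equation}
\label{eq:budget}
\binom{R}{D}\geqslant m\qquad\mbox{and}\qquad \big(64D(m+1)^2L/\kappa\big)^R\leqslant U .
\end{equation}
The first inequality follows from $\binom RD\geqslant(R/D)^D$. For the second, $D\geqslant24$ gives $R\leqslant3DL^{1/4}\kappa^{-4/D}$. Since $\log L\leqslant4L^{1/4}$ and $\log(1/\kappa)\leqslant D\kappa^{-1/D}$, the logarithm of the quantity in parentheses is $O(DL^{1/4}\kappa^{-1/D})$. The product of these two bounds is $O(D^2L^{1/2}\kappa^{-5/D})$, which is at most $\log U$ when $C_0$ is large. In particular, $m\leqslant U$.

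We have $|V'|\leqslant2\Delta^{U^{44}}\leqslant2^{U^{45}}$. By Hoeffding's inequality, the sample fails to be good with probability at most $2|V'|^2\exp(-U^{46}/2)$, which is negligible. By Markov's inequality, the event $\|y\|^2>U$ is negligible.

All other probabilities in this appendix are conditional on the pairs $(x_i,y_i^0)$, with a good sample. This does not change the law of $\gamma$. We never condition on the event $\|y\|^2\leqslant U$.

\subsection{Proof of Proposition~\ref{prop:select}}

Let $B=U/\lambda$. A vector of $\ell^1$-norm at most $B$ has at most $2B/\lambda\leqslant2U^{17}$ entries of absolute value at least $\lambda/2$.

For the running time, write $c=B(\pi^+-\pi^-)$, where $\pi^+,\pi^-\geqslant0$ have total mass at most one, and replace $\|c\|_1$ by $B$ times this mass. This does not change the minimum, and can only increase the objective at a given point. We obtain a convex quadratic function on a simplex, with second derivative at most $8B^2$ along any segment parameterized by $[0,1]$. After $T$ steps, the Frank--Wolfe algorithm has error at most $16B^2/(T+2)$~\cite[Theorem~1]{jaggi}. Each step costs $O(n|C|)$.

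(i) Let $f=\sum_u\hat c_u\varphi_u$. Comparing the objective at $\hat c$ and at $0$ gives
$$\textstyle\lambda\|\hat c\|_1\leqslant\langle z-y,f\rangle+\langle y,f\rangle-\frac12\|f\|^2\leqslant\frac\lambda2\|\hat c\|_1+\frac12\|y\|^2 .$$
Hence $\|\hat c\|_1\leqslant B$, and a vertex which is not missed has $|\hat c_w|\geqslant\lambda$. The objective is $1$-strongly convex, so the computed vector is within distance $\lambda/2$ of $\hat c$. The vertex is therefore returned.

(ii) Suppose that $w$ is missed at $t$ and at $t'$, with minimizers $\hat c,\hat c'$ and residuals $r,r'$. The optimality conditions are $\langle\varphi_u,r\rangle-\hat c_u\in\lambda\,\partial|\hat c_u|$, and similarly at $t'$. Let $h_u=\hat c_u'-\hat c_u$ for $u\neq w$, and $\alpha=t'-t-(\hat c_w'-\hat c_w)$. Then
$$\textstyle r'-r=\alpha\varphi_w-\sum_{u\neq w}h_u\varphi_u .$$
For $u\neq w$, monotonicity of the subdifferential gives $h_u\langle\varphi_u,r'-r\rangle\geqslant h_u^2$. For $u=w$, the optimality conditions give $|\langle\varphi_w,r\rangle|\leqslant2\lambda$ and $|\langle\varphi_w,r'\rangle|\leqslant2\lambda$. Therefore
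$$\|r'-r\|^2+\|h\|^2\leqslant\alpha\langle\varphi_w,r'-r\rangle\leqslant4\lambda|\alpha| .$$
By Eq.~(\ref{eq:emp}), $\|h\|_1\leqslant2U/\lambda$ and $\lambda\geqslant U^{-8}$, the left-hand side is at least
$$(\kappa-2U^{-42})\alpha^2-8U^{-40}/\lambda^2\geqslant\kappa\alpha^2/2-\lambda^2 .$$
Thus $\kappa\alpha^2/2\leqslant4\lambda|\alpha|+\lambda^2$, which forces $|\alpha|\leqslant9\lambda/\kappa$. Finally, $|t'-t|\leqslant|\alpha|+2\lambda\leqslant11\lambda/\kappa$.

\subsection{Waiting for a successful level}

Let $\F_j$ be the $\sigma$-field generated by $z_0,\dots,z_{\min(j,J)}$. We say that a pair $(C,w)$ is \emph{missed at level $j$} if $w$ is missed in $\Sel(C,z_j,\lambda_j)$. By convention, nothing is missed at levels $j>J$. The next lemma bounds the total number of levels used by several successive rounds of selection.

\begin{lemma}
\label{lem:wait}
For $r=1,\dots,R$ and $j\geqslant0$, let $\mathcal{T}_r^j$ be an $\F_j$-measurable family of at most $N$ pairs $(C,w)$ with $w\in C\cap W$, where $N\geqslant 1$. Suppose that each of these pairs satisfies Eq.~(\ref{eq:emp}) for all $h\in\rb^{C\setminus\{w\}}$, with a constant $\kappa_r\in[1/U,1]$ in place of $\kappa$. Let $T_0=0$, and let $T_r$ be the first level $j>T_{r-1}$ at which no pair of $\mathcal{T}_r^{T_{r-1}}$ is missed. Then
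$$\textstyle\P(T_R>J)\leqslant U^{-2}\prod_{r=1}^R(64NL/\kappa_r)^{1/2} .$$
\end{lemma}

\begin{proof}
Let $i<j\leqslant J$ and $(C,w)\in\mathcal{T}_r^i$. Condition on $\F_i$, on $(\gamma_u)_{u\neq w}$ and on $\xi_j$. The set $C$ is then fixed, and $z_j$ is a fixed vector plus $\gamma_w\varphi_w$. The variable $\gamma_w$ is conditionally Gaussian, with inverse variance
$$\textstyle\sigma^{-2}+\|\varphi_w\|^2\sum_{i'\leqslant i}\tau_{i'}^{-2}\leqslant\frac73\tau_i^{-2} .$$
Its density is thus at most $0.7/\tau_i$. The proof of Proposition~\ref{prop:select}(ii) only uses Eq.~(\ref{eq:emp}) for the pair $(C,w)$. Hence this pair is missed at level $j$ with conditional probability at most $(11\lambda_j/\kappa_r)(0.7/\tau_i)\leqslant8L2^{i-j}/\kappa_r$.

The $T_r$ are stopping times. With $A_r=8NL/\kappa_r$, we obtain for all integers $k\geqslant0$
$$\P(T_r-T_{r-1}>k\mid\F_{T_{r-1}})\leqslant A_r2^{-k}.$$
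Therefore $2^{T_r-T_{r-1}}$ exceeds any $x>0$ with conditional probability at most $2A_r/x$, and
$$\E\big(2^{(T_r-T_{r-1})/2}\mid\F_{T_{r-1}}\big)\leqslant\int_0^\infty\min\{1,2A_r/t^2\}\,dt=(8A_r)^{1/2} .$$
Thus $\E2^{T_R/2}\leqslant\prod_r(8A_r)^{1/2}$. We conclude with Markov's inequality and $2^{J/2}=U^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:look}}

\textbf{Size and cost} \hspace*{.2cm} Since $\tau_J=U^{-8}$, all $\lambda_j$ are at least $U^{-8}$. Hence $|S_\ell^j(u)|\leqslant1+2J^2U^{17}\leqslant U^{18}$ and $|C_\ell^j(u)|\leqslant U^{36}$. By induction on $j$, the set $S_\ell^j(u)$ lies within distance $2^j\leqslant U^4$ of $u$. In particular, the sets built from any $u\in W\cup\{o\}$ lie in $V'$.

To compute the sets of rank $\ell$ from $u$ at all levels, we need the sets of rank $\ell-1$ from at most $U^{18}$ vertices, and $U^{O(1)}$ further operations. Rank zero costs $\Delta U^{O(1)}$. This gives the running time.

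\textbf{Added noise} \hspace*{.2cm} We check the noise condition of Proposition~\ref{prop:select}(i) in the calls that define $S_\ell^j(u)$ for $u\in W\cup\{o\}$. At rank zero, it fails somewhere with probability at most $2(s+1)\Delta\exp(-U^4/8)$. At higher ranks, $C_\ell^i(u)$ is independent of $\xi_{i'}$ for $i'>i$, so it fails somewhere with probability at most $2(s+1)DJ^2U^{36}\exp(-L^2/8)$. Both events are negligible.

\textbf{Rank zero} \hspace*{.2cm} Let $u$ be the parent of $w$ in the relevant tree. The set of children of $u$ is deterministic. Conditioning on everything except $\gamma_w$, Proposition~\ref{prop:select}(ii) shows that $w$ is missed in this set with probability at most $5\lambda_0/(\kappa\sigma)$. The union over $w\in W$ is negligible.

\textbf{Higher ranks} \hspace*{.2cm} For each vertex of $W$, consider the path of the relevant tree that ends at this vertex and has $m$ edges, or starts at $o$ if the vertex has depth less than $m$. Fix one of these paths. For $j\leqslant J$, let $\mathcal{T}_r^j$ consist of all pairs $(C_\ell^j(u),w)$ such that $1\leqslant\ell\leqslant D$, $u$ strictly precedes $w$ on the path, and $w\in C_\ell^j(u)$. For $j>J$, let it be empty. We apply Lemma~\ref{lem:wait} with $N=D(m+1)^2$ and $\kappa_r=\kappa$. By Eq.~(\ref{eq:budget}), $\P(T_R>J)\leqslant U^{-3/2}$. The union over the at most $s$ paths is negligible.

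Together with the two events in the preliminary bounds, we have listed six negligible events. Suppose that none occurs. We show by induction on $r\leqslant R$ that, for all $0\leqslant\ell\leqslant D$ and all $u,w$ on the fixed path,
$$\textstyle w\mbox{ is at most }\binom r\ell\mbox{ steps below }u\quad\Longrightarrow\quad w\in S_\ell^{T_r}(u).$$
For $\ell=0$, this follows from the analysis of rank zero and Proposition~\ref{prop:select}(i). For $r=0$ and $\ell\geqslant1$, it only says that $u\in S_\ell^0(u)$.

Now let $\ell\geqslant1$, and let $w\neq u$ be at most $\binom{r+1}\ell=\binom r\ell+\binom r{\ell-1}$ steps below $u$. Choose $v$ on the path, at most $\binom r\ell$ steps below $u$ and at most $\binom r{\ell-1}$ steps above $w$. By induction, $v\in S_\ell^{T_r}(u)$ and $w\in S_{\ell-1}^{T_r}(v)$, so that $w\in C_\ell^{T_r}(u)$. The pair $(C_\ell^{T_r}(u),w)$ is not missed at level $T_{r+1}\leqslant J$. By Proposition~\ref{prop:select}(i), $w\in S_\ell^{T_{r+1}}(u)$, which completes the induction.

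Taking $r=R$ and $\ell=D$, and using $\binom RD\geqslant m$, proves the proposition. The algorithm does not need to know the $T_r$, since it uses all pairs of levels.

\subsection{Proof of Proposition~\ref{prop:gap}}

We also condition on $(\gamma_w)_{w\notin P}$. Let $\eta=\kappa^2/L^3$, so that $\eta\geqslant1/m\geqslant1/U$. For each explored vertex $v$, let
$$b_v=(\langle a_v,\varphi_w\rangle)_{w\in P}\in\rb^P .$$
By Eq.~(\ref{eq:bessel}),
\begin{equation}
\label{eq:sumb}
\textstyle\sum_v\|b_v\|^2\leqslant\sum_{w\in P}\|\varphi_w\|^2\leqslant m .
\end{equation}

\textbf{Each test is sensitive to its own coefficient} \hspace*{.2cm} The search makes fewer than $U^{40}$ steps, each of length at most $U^4$, so $E\subset V'$. Just before $w\in P$ is added, let
$$\textstyle g=\varphi_w^\top(I+K)^{-1}\varphi_w=\min_c\ \|\varphi_w-\sum_{u\in E}c_u\varphi_u\|^2+\|c\|^2\leqslant1 .$$
The minimizer has $\|c\|\leqslant1$, hence $\|c\|_1\leqslant U^{20}$. By Eq.~(\ref{eq:emp}), $g\geqslant\kappa-4U^{-2}\geqslant\kappa/2$. Denoting now by $(e_w)_{w \in P}$ the canonical basis of $\rb^P$, we get
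\begin{equation}
\label{eq:slope}
\langle b_w,e_w\rangle=g/\sqrt{1+g}\geqslant\kappa/3 .
\end{equation}

\textbf{Conditional law of the coefficients} \hspace*{.2cm} The \emph{past} of a step consists of $z_0,\dots,z_J$, the coin tosses of earlier steps, and the values $t_u$ of earlier tests. It determines the vertex $v$ of this step and the vector $a_v$. Each test observes an affine function of $\gamma_P$, chosen from its own past, plus independent Gaussian noise. By Bayes' formula, $\gamma_P$ is Gaussian given the past, with inverse covariance matrix
$$\textstyle\Lambda_v=\sigma^{-2}I+\big(\sum_{j=0}^J\tau_j^{-2}\big)G+\tau^{-2}\sum_{u\ {\rm tested\ before}\ v}b_ub_u^\top,$$
where $G\preccurlyeq mI$ is the Gram matrix of $(\varphi_w)_{w\in P}$. The first two terms are together at most $(U^2+2U^{17})I\preccurlyeq\eta\tau^{-2}I$. Hence, on every run and for every explored $v$,
\begin{equation}
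\label{eq:H}
\textstyle\Lambda_v\preccurlyeq\tau^{-2}H,\qquad\mbox{where } H=\eta I+\sum_{u\ {\rm tested}}b_ub_u^\top
\end{equation}
involves all tests of the run.

We call an explored vertex $w\in P$ \emph{open} if $b_w^\top\Lambda_w^{-1}b_w\geqslant16L^2\tau^2$, and \emph{closed} otherwise. This is determined by the past of its step. If an open vertex is tested, $t_w$ is conditionally Gaussian with standard deviation at least $4L\tau$. Whatever its mean, $|t_w|\geqslant2L\tau$ with probability at least $1-1/\sqrt{2\pi}\geqslant1/2$. Each open vertex thus becomes a seed with conditional probability at least $\theta/2$. The probability that there are at least $m/2$ open vertices and that none becomes a seed is at most
$$(1-\theta/2)^{m/2}\leqslant e^{-\theta m/4}\leqslant e^{-L^2/4}\leqslant e^{-L} .$$

\textbf{Few vertices are closed} \hspace*{.2cm} Let $\Pi=I-\eta H^{-1}$, so that $0\preccurlyeq\Pi\preccurlyeq I$. Let $\omega_u=\min\{1,\|b_u\|^2/\eta\}$. For a tested vertex $u$, we have both $H\succcurlyeq b_ub_u^\top$ and $H\succcurlyeq\eta I$. Therefore
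$$\textstyle\tr\Pi=\sum_{u\ {\rm tested}}b_u^\top H^{-1}b_u\leqslant\sum_{u\ {\rm tested}}\omega_u .$$
The number $\omega_u\in[0,1]$ is determined before the coin of $u$ is tossed, and $1+\theta(e^{\omega_u}-1)\leqslant e^{2\theta\omega_u}$. Thus $\exp(\sum_{u\ {\rm tested}}\omega_u-2\theta\sum_u\omega_u)$, with sums over the steps made so far, is a supermartingale. By Eq.~(\ref{eq:sumb}), $\sum_u\omega_u\leqslant m/\eta$. Hence, with probability at least $1-e^{-L}$,
\begin{equation}
\label{eq:trace}
\tr\Pi\leqslant2\theta m/\eta+L=2\kappa^2m/L+L\leqslant\kappa^2m/144 .
\end{equation}
If $w$ is closed, Eq.~(\ref{eq:H}) gives $b_w^\top H^{-1}b_w\leqslant16L^2$. By Eq.~(\ref{eq:slope}), the Cauchy--Schwarz inequality and $H^{-1}\preccurlyeq\eta^{-1}I$,
$$\kappa/3\leqslant\langle b_w,\Pi e_w\rangle+\eta\langle b_w,H^{-1}e_w\rangle\leqslant\|b_w\|\,\|\Pi e_w\|+4L\sqrt\eta .$$
Since $4L\sqrt\eta=4\kappa/\sqrt L\leqslant\kappa/6$, every closed vertex satisfies $\|b_w\|\,\|\Pi e_w\|\geqslant\kappa/6$. We sum over closed vertices, and use Eq.~(\ref{eq:sumb}) and $\sum_w\|\Pi e_w\|^2=\tr\Pi^2\leqslant\tr\Pi$. The number of closed vertices is at most $(6/\kappa)(m\tr\Pi)^{1/2}$, which is at most $m/2$ under Eq.~(\ref{eq:trace}).

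If Eq.~(\ref{eq:trace}) holds and all of $P$ is explored, at least $m/2$ vertices are therefore open. Adding the two probabilities proves the proposition.

\subsection{Proof of Theorem~\ref{thm:main}}

The algorithm computes at most $U^{40}$ sets $S(u)$ and rank-one updates, which gives the running time. Assume the conclusions of Proposition~\ref{prop:look}. We exclude two more negligible events.

The first is that $|\zeta_v|>L$ in some test, which has probability at most $2U^{40}e^{-L^2/2}$. Otherwise, every seed $v\neq o$ has $|\langle a_v,y\rangle|\geqslant L\tau$. By Eq.~(\ref{eq:bessel}), there are at most $U/(L\tau)^2\leqslant U^{21}$ such seeds. Thus $|E|\leqslant(1+U^{21})U^{18}<U^{40}$, and the loop ends with $S(u)\subset E$ for every seed $u$.

For each $w\in W$ of depth greater than $m$ in the relevant tree, let $P_w\subset W$ consist of its $m$ nearest strict ancestors in this tree. The second event is that some $P_w$ is entirely explored and contains no seed. By Proposition~\ref{prop:gap}, it has probability at most $2se^{-L}$.

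We now show that $w\in E$ by induction on the depth of $w\in W$. If the depth is at most $m$, then $w\in S(o)\subset E$. Otherwise, $P_w\subset E$ by induction, so $P_w$ contains a seed $u$. Then $w\in S(u)\subset E$.

\section{Consistency results}
\label{app:consistency}

\subsection{Proof of Proposition~\ref{prop:suff}}

Let $\varphi_v$ be the first coordinate of $\Phi_v$, and $\gamma_w$ the first coordinate of $\beta_w-\beta_w^0$. Assumptions (a), (b) and (c) hold. With probability at least $1-\delta$, the search returns a set $E\supset W$ with $|E|\leqslant U^{40}$. The concatenated feature map satisfies $\|\Phi_E(x)\|^2\leqslant U^{40}$. Its dimension is at most $U^{41}$, because $\kappa f_v\leqslant\E\|\Phi_v(X)\|^2\leqslant1$.

Let $n'=\lceil U^{90}/\rho\rceil$. On the new observations, let $\hat\Sigma$ be the empirical mean of $\Phi_E\Phi_E^\top$, and $\hat e$ that of $\varepsilon\Phi_E$. Since $\E\varepsilon^2\leqslant1$, we have $\E\|\hat\Sigma-\Sigma_{EE}\|_F^2\leqslant U^{80}/n'$ and $\E\|\hat e\|^2\leqslant U^{40}/n'$. By Markov's inequality, with probability at least $1-2/U$, we have $\hat\Sigma\succcurlyeq\kappa I/2$ and $\|\hat e\|^2\leqslant U^{41}/n'$. Then
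$$\|\hat\beta-\beta\|^2=\|\hat\Sigma^{-1}\hat e\|^2\leqslant\rho U^{-46} .$$
Moreover, $\min_{w\in W}\|\beta_w\|\geqslant2/U$ with probability at least $1-2s/(\sigma U)$. On these events, thresholding keeps exactly $W$ and does not increase the error. The excess risk is at most $U^{40}\|\hat\beta-\beta\|^2\leqslant\rho$.

\subsection{Proof of Proposition~\ref{prop:nec}}

We take $\mathcal{X}=[-1,1]^V$, with the coordinates as features. Let $W=\{w_1,\dots,w_s\}$, where $w_s$ is the leaf.

(i) Let $Y$ and the $\varphi_v$, $v\neq w_s$, be independent uniform signs, and let
$$\textstyle\varphi_{w_s}=\frac12\big(Y-\frac1{s-1}\sum_{i<s}\varphi_{w_i}\big).$$
Then $Y=2\varphi_{w_s}+\frac1{s-1}\sum_{i<s}\varphi_{w_i}$. Write $c\in\rb^V$ as $(c',t)$ with $t=c_{w_s}$. Let $g$ have entries $1/(2s-2)$ at $w_1,\dots,w_{s-1}$ and zero elsewhere, so that $\|g\|^2\leqslant1/4$. Then $c^\top\Sigma c=\|c'-tg\|^2+t^2/4$, while $\|c\|^2\leqslant2\|c'-tg\|^2+3t^2/2$. Hence $\Sigma\succcurlyeq I/6$.

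(ii) Let the features of the leaves be independent uniform signs, let all other features be equal to $1$, and let $Y=\sum_{w\in W}\gamma_w\varphi_w$.

In both cases, replacing the values of $\varphi_{w_s}$ by independent uniform signs yields a data set whose law does not depend on $W$. The algorithm behaves identically on the two data sets until it evaluates $\varphi_{w_s}$. On the modified data set, it evaluates or returns $w_s$ with probability at most $2T/2^s$.

\subsection{Proof of Theorem~\ref{thm:grid}}
\label{app:grid}

\textbf{A lower bound on norms} \hspace*{.2cm} Let $B$ be a nonempty set of relevant variables. Let $f=\sum_uc_u\varphi_u+f'$, where the sum is over vertices with support exactly $B$, and $f'$ is a finite sum of bounded functions, each of which ignores at least one variable of $B$. We claim that
\begin{equation}
\label{eq:anova}
\textstyle\E f(X)^2\geqslant\mu^{|B|}\sum_uc_u^2 .
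\end{equation}
Applying (a$'$) to the variables of $B$ one after the other gives
$$\textstyle\E f(X)^2\geqslant\mu_1^{|B|}\,\E\int f(x_B,X_{B^c})^2\prod_{i\in B}d\nu_i(x_i).$$
Centering in every variable of $B$ is an orthogonal projection in $L^2(\bigotimes_{i\in B}\nu_i)$. It sends $f'$ to zero. It sends the $\varphi_u$ in the sum to functions whose Gram matrix is a tensor product of the covariance matrices in (a$'$), and is thus at least $\mu_2^{|B|}I$. This proves Eq.~(\ref{eq:anova}).

A vertex of the same order as $w\in W$ either has the same support as $w$ or ignores one of its variables. Hence the inequality in (a) holds with $\kappa=\mu^{|w|}$ when $c$ is supported on vertices of order $|w|$.

\textbf{The search} \hspace*{.2cm} For $C_0$ large, we have $U\geqslant1000\,\Gamma'$, $d\leqslant L$ and $\mu^{-4d}\leqslant U^{1/2}$. We also have $|S^j|\leqslant2(1+dJ^2)U^{17}\leqslant U^{18}$ and $|C_t^j|\leqslant U^{36}$, which gives the bounds on size and time.

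Let now $V'$ consist of the vertices of order at most $d$, so that $\log_2|V'|\leqslant U^2$. As in Appendix~\ref{app:search}, five events are negligible: the sample is not good; $\|y\|^2>U$; the noise condition fails in the first call; it fails in a later call; a relevant vertex of order one is missed in the first call.

Fix $w\in W$ of order at least two. Split its support into two parts whose sizes differ by at most one, and repeat down to single variables. The restrictions of $w$ to these sets form a binary tree with at most $2d$ nodes, all of which belong to $W$. Let $R=\lceil\log_2d\rceil$. Let $\mathcal{T}_r^j$ consist of the pairs $(C_{|v|}^j,v)$ such that $v$ is a node of this tree, $2^{r-1}<|v|\leqslant2^r$ and $v\in C_{|v|}^j$. Lemma~\ref{lem:wait} applies with $N=2d$ and $\kappa_r=\mu^{\min(2^r,d)}$. Since $\sum_{r\leqslant R}2^r\leqslant4d$,
$$\textstyle\prod_{r=1}^R(64NL/\kappa_r)\leqslant(128L^2)^{1+\log_2L}\mu^{-4d}\leqslant U .$$
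Thus $\P(T_R>J)\leqslant U^{-3/2}$, and the union over $w\in W$ is negligible.

The two children of a node of order at most $2^r$ have order at most $2^{r-1}$. By induction and Proposition~\ref{prop:select}(i), outside the six negligible events, $S^{T_r}$ contains all nodes of order at most $2^r$. Hence $w\in S^J$.

\textbf{Variable selection} \hspace*{.2cm} Let $S=S^J\cup\{0\}$, where $\varphi_0=1$. Let $\beta\in\rb^S$ be the coefficient vector of the regression function. Outside two negligible events, $\|\beta\|\leqslant U$ and $\min_{w\in W}|\beta_w|\geqslant1/U$.

Let $\varphi_S=(\varphi_v(X))_{v\in S}$. Up to a constant, the risk of $c\in\rb^S$ is $c^\top\E(\varphi_S\varphi_S^\top)c-2c^\top\E(Y\varphi_S)$, with $\gamma$ held fixed. We estimate both moments from $U^{60}$ new observations. Since $|S|\leqslant U^{19}$, Markov's inequality bounds the squared Euclidean errors by $U^{-21}$ and $U^{-40}$ respectively, outside one more negligible event. The risk is then estimated within $U^{-8}$, uniformly over $\|c\|\leqslant U$.

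For each variable $i$ that appears in $S$, we minimize the estimated risk over this ball, with and without the vertices whose support contains $i$. These convex quadratic problems are solved to accuracy $U^{-8}$ in time $U^{O(1)}$. We declare $i$ relevant if the two values differ by more than $U^{-4}$.

If $i$ is irrelevant, $\beta$ is feasible in both problems, and the values differ by at most $4U^{-8}$. If $i$ is relevant, choose $w\in W$ whose support $B$ is maximal for inclusion among the supports containing $i$. We apply Eq.~(\ref{eq:anova}) to the difference between the regression function and any feasible predictor that ignores $i$. Such a predictor has excess risk at least $\mu^d\beta_w^2\geqslant U^{-3}$, so the values differ by at least $U^{-3}-4U^{-8}$. All variables are thus classified correctly, outside nine negligible events in total.

\end{document}
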